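# A rigidity theorem for analytic pseudomonotone mappings, and minimum-norm solutions of variational inequalities without the extragradient step

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be Lipschitz continuous and pseudomonotone on a whole real Hilbert space, and analytic, uniformly on bounded sets. We prove a dichotomy for every solvable variational inequality governed by $A$. Either $A$ is, off its zeros, a positive function times a monotone mapping, or the residual of the plain projection method with suitable vanishing step sizes tends to zero. The reason is a rigidity theorem: a single trajectory that moves on a sphere around a solution forces such a factorization on the whole space. The dichotomy is false for $C^\infty$ mappings, already in the plane. Under an additional closedness condition, weaker than sequential weak continuity, we then treat both alternatives at once. Averages of the iterates weighted by step length converge weakly to a solution. An inertial projection method whose anchor is proportional to the same weights converges strongly to the minimum-norm solution. Neither method has a correction step or uses the Lipschitz constant.

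**Keywords** Variational inequality problem; pseudomonotone mapping; rigidity; nonlinear ergodic theorem; minimum-norm solution

**Mathematics Subject Classification (2020)** 47H05; 47H25; 47J20; 47J25

## 1 Introduction

The aim of this paper is to find out when a pseudomonotone variational inequality really needs an extragradient step. Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$ and let $A:\mathscr H\to\mathscr H$. The *variational inequality problem* asks for $p\in C$ with
$$\langle Ap,x-p\rangle\ge0,\quad\forall x\in C.\tag{VIP}$$
Its solution set is denoted by $\Omega$.

The projection method $x_{n+1}=P_C(x_n-\lambda_nAx_n)$ fails when $A$ is a quarter turn of the plane. Korpelevich [1] repaired it by adding a second step, and Popov [2] and Malitsky [3] obtained a similar effect by extrapolation. Much subsequent work carries such corrections from monotone to pseudomonotone mappings. Our starting point is the paper of Tan, Sunthrayuth, Cholamjiak and Cho [4], whose two methods have the following form.

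**Algorithm 1.1** ([4])

**Step 1.** $r_n=(1-\alpha_n)(x_n+\phi_n(x_n-x_{n-1}))$.

**Step 2.** $v_n=P_C(r_n-\lambda_nAr_n)$.

**Step 3.** Evaluate $Av_n$ and obtain $x_{n+1}$ by a correction of subgradient extragradient type or of projection and contraction type.

They prove strong convergence to the minimum-norm solution when $A$ is Lipschitz continuous and pseudomonotone on $\mathscr H$ and $\|A\,\cdot\|$ is sequentially weakly lower semicontinuous on $C$.

With vanishing step sizes, Step 3 is known to be dispensable in two situations.

- For monotone mappings, one can average the iterates [5, 6] or regularize them [7]. These proofs add inequalities together, which pseudomonotonicity does not permit. The classical averages do fail for pseudomonotone mappings (Example 4.2).
- One can exclude rotation by a stronger hypothesis, such as paramonotonicity [8] or strong pseudomonotonicity [9]; see also [10].

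The closest structural results known to us are the following. Dafermos and Slemrod [11] showed that monotone flows act isometrically on their limit sets, and related finite-dimensional results appear in [12, 13]. Bianchi, Hadjisavvas and Schaible [14] proved that if both $A$ and $-A$ are pseudomonotone on $\mathbb R^m$, then $A$ is a positive function times an affine skew mapping. Debreu and Koopmans [15] found the related phenomenon that additive separability nearly upgrades quasiconvexity to convexity. In [14, 15] the extra hypothesis is global. Ours concerns one curve.

Call $A$ *essentially monotone* if $A/Q$ is monotone on $\{x:Ax\ne0\}$ for some continuous positive function $Q$ on that set. Suppose that $\Omega\ne\emptyset$ and that $A$ is Lipschitz continuous, pseudomonotone on $\mathscr H$, and analytic uniformly on bounded sets. Our contributions are as follows.

• If one nonconstant trajectory of the projected dynamical system keeps a constant distance from a solution, then $A$ is essentially monotone (Theorem 1). To our knowledge this is new even in finite dimensions.

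• If $A$ is not essentially monotone, then the residual of the uncorrected method with vanishing steps tends to zero. Under the closedness condition (A3) below, its iterates converge weakly (Theorem 2). Thus, among these mappings, only rescaled monotone ones can require a correction.

• Under (A3), whether or not $A$ is essentially monotone, length-weighted averages converge weakly to a solution (Theorem 2). Moreover, Steps 1 and 2 alone, with a length-weighted anchor, converge strongly to the minimum-norm solution (Theorem 3).

• Both alternatives of the dichotomy occur, and analyticity cannot be replaced in it by $C^\infty$ smoothness (Section 4).

Section 2 collects the tools. Section 3 contains the algorithm and the proofs. Section 4 gives examples, Section 5 an application to optimal control, and Section 6 concludes.

## 2 Preliminaries

The metric projection is nonexpansive and is characterized by
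$$\langle x-P_Cx,z-P_Cx\rangle\le0,\quad\forall z\in C.\tag{2.1}$$

**Definition 1** A mapping $A:\mathscr H\to\mathscr H$ is called:

(1) *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

(2) *analytic uniformly on bounded sets* if it is $C^\infty$ and for each $R>0$ there is $K$ with $\|D^kA(x)\|\le K^{k+1}k!$ for all $k\ge0$ and $\|x\|\le R$.

In finite dimensions, (2) just means real-analytic. We use the identity theorem in two forms. An analytic function that vanishes on a segment vanishes on the line through it. An analytic function that is not identically zero is nonzero on a dense open set.

**Lemma 2.1** [16] *If $A$ is continuous and pseudomonotone, then $p\in C$ belongs to $\Omega$ if and only if $\langle Az,z-p\rangle\ge0$ for all $z\in C$. In particular, $\Omega$ is closed and convex.*

**Lemma 2.2** [17] *Suppose that $b_n\ge0$ and $b_{n+1}\le(1-\alpha_n)b_n+\alpha_nc_n+e_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $e_n\ge0$ and $\sum e_n<\infty$. Then $\limsup b_n\le\max\{0,\limsup c_n\}$.*

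**Lemma 2.3** [18] *Suppose that $\Omega\neq\emptyset$ and $\|x_n-p\|$ converges for every $p\in\Omega$. Let $\{w_n\}$ be either $\{x_n\}$ or its sequence of averages for positive weights with infinite sum. If all weak cluster points of $\{w_n\}$ lie in $\Omega$, then $\{w_n\}$ converges weakly.*

To take limits without compactness we use an ultrapower [19]. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\mathbf H$ consist of the classes $[x_j]$ of bounded sequences in $\mathscr H$, modulo those with $\lim_{\mathcal U}\|x_j\|=0$. It is a Hilbert space for the inner product $\lim_{\mathcal U}\langle x_j,y_j\rangle$, and it contains $\mathscr H$ as the constant sequences. The orthogonal projection $\Pi:\mathbf H\to\mathscr H$ sends $[x_j]$ to the weak $\mathcal U$-limit of $x_j$.

The set $\mathbf C=\{[x_j]:x_j\in C\}$ is closed and convex, $\Pi\mathbf C=C$, and $P_{\mathbf C}[x_j]=[P_Cx_j]$. A Lipschitz mapping $A$ extends by $\mathbf A[x_j]=[Ax_j]$. We write
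$$\operatorname{res}(x)=\|x-P_{\mathbf C}(x-\mathbf Ax)\|,$$
which is the usual residual when $x\in\mathscr H$. If $\dim\mathscr H<\infty$, then $\mathbf H=\mathscr H$.

## 3 Main results

We work with the following assumptions.

(A1) $C$ is a nonempty closed convex subset of $\mathscr H$.

(A2) $A$ is $L$-Lipschitz continuous and pseudomonotone on $\mathscr H$, and analytic uniformly on bounded sets.

(A3) If $z_n\in C$, $z_n\rightharpoonup z$ and $Az_n\to0$, then $Az=0$.

(A4) $\Omega\ne\emptyset$.

(A5) The sequences $\lambda_n>0$, $\delta_n\in(0,1]$ and $\xi_n\ge0$ satisfy
$$\sum\lambda_n^2<\infty,\quad\sup_n\frac{\lambda_n}{\lambda_{n+1}}<\infty,\quad\delta_n\to0,\quad\sum\delta_n\lambda_n=\infty,\quad\sum\xi_n<\infty,\quad\frac{\xi_{n+1}}{\delta_n\lambda_n}\to0.$$
The sequence $\varepsilon_n\ge0$ is nonincreasing and tends to $0$.

**Remark 3.1** (1) Assumption (A3) follows from the lower semicontinuity condition of [4], and it is automatic in finite dimensions. Analyticity is therefore the only hypothesis on the problem that we add to those of [4].

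(2) A continuous pseudomonotone polynomial mapping satisfies (A2) after division by a power of $1+\|x\|^2$. This division affects neither $\Omega$ nor (A3).

(3) An admissible choice is $\lambda_n=(n+1)^{-2/3}$, $\delta_n=\varepsilon_n=(n+1)^{-1/6}$ and $\xi_n=(n+1)^{-2}$.

**Algorithm 3.1** Inertial projection method without correction

**Initialization:** Take $x_{-1},x_0\in\mathscr H$, $\phi\ge0$ and $\alpha_0=0$.

**Step 1.** As in [4], let $\phi_n=\min\{\phi,\xi_n/\|x_n-x_{n-1}\|\}$, with $\phi_n=\phi$ if $x_n=x_{n-1}$, and set
$$r_n=(1-\alpha_n)(x_n+\phi_n(x_n-x_{n-1})).$$

**Step 2.** Set $x_{n+1}=P_C(r_n-\lambda_nAr_n)$ and $\alpha_{n+1}=\min\{1,\varepsilon_n\gamma_n\}$, where one of the following rules is used throughout:
$$\text{Rule I: }\gamma_n=\lambda_n,\qquad\text{Rule II: }\gamma_n=\|r_n-x_{n+1}\|+\delta_n\lambda_n.$$

We first prove the rigidity theorem, which does not involve the algorithm. Assumptions (A1), (A2) and (A4) are in force throughout this section.

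**Lemma 3.1** *Let $x,y\in\mathbf H$ and $p\in\Omega$.*

(1) *$\mathbf A$ is $L$-Lipschitz continuous and analytic.*

(2) *If $\mathbf Ax\ne0$ and $\langle\mathbf Ax,y-x\rangle\ge0$, then $\langle\mathbf Ay,y-x\rangle\ge0$. If $\langle\mathbf Ax,y-x\rangle>0$ and $\mathbf Ay\ne0$, then $\langle\mathbf Ay,y-x\rangle>0$.*

(3) *If $x\in\mathbf C$, then $\langle\mathbf Ax,x-p\rangle\ge0$.*

(4) *If $\mathbf A$ vanishes on $p+\mathbf N$, where $\mathbf N$ is a closed subspace of codimension at most two, then the values of $\mathbf A$ span a space of dimension at most two.*

(5) *If (A3) holds and $\operatorname{res}(x)=0$, then $\Pi x\in\Omega$.*

*Proof* (1) The Lipschitz bound passes to the limit. So do the Taylor expansions, because their remainders are bounded uniformly on bounded sets.

(2) For $t>0$, put $y^t=y+t\mathbf Ax$. Then $\langle\mathbf Ax,y^t-x\rangle>0$, so the same inequality holds for representatives on a set of indices in $\mathcal U$. Pseudomonotonicity gives $\langle\mathbf Ay^t,y^t-x\rangle\ge0$. Let $t\to0$. (This perturbation is familiar from [20].) The second assertion is the contrapositive of the first with $x$ and $y$ exchanged.

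(3) This follows from Lemma 2.1.

(4) The subspace $N=\mathbf N\cap\mathscr H$ has codimension at most two in $\mathscr H$. For $x\in\mathscr H$, pseudomonotonicity gives $\langle Ax,x-p-z\rangle\ge0$ for all $z\in N$. Hence $Ax\in\mathscr H\ominus N$, and this finite-dimensional space also contains the values of $\mathbf A$.

(5) We have $x\in\mathbf C$ and $\langle\mathbf Ax,z-x\rangle\ge0$ for $z\in C$. If $\mathbf Ax\ne0$, then (2) gives $\langle Az,z-\Pi x\rangle\ge0$, and Lemma 2.1 applies. If $\mathbf Ax=0$, write $x=[z_j]$ with $z_j\in C$. The $z_j$ lie in a separable subspace, so some subsequence satisfies both $z_j\rightharpoonup\Pi x$ and $Az_j\to0$. By (A3), $A\Pi x=0$. □

In the next two lemmas, $p\in\Omega$ is fixed and $Bx=\mathbf A(p+x)$.

**Lemma 3.2** *Let $y\in\mathbf H$ satisfy $By\ne0$ and $\langle B(\tau y),y\rangle=0$ for all $\tau\in\mathbb R$. Suppose that $\langle B\,\cdot,y\rangle\not\equiv0$. Then there are a unit vector $a\perp y$ and a continuous function $q\ge0$ such that*
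$$\lim_{\tau\to\pm\infty}\frac{B(\tau y)}{\|B(\tau y)\|}=\pm a,\qquad\langle Bx,y\rangle=-q(x)\langle a,x\rangle,\quad\forall x\in\mathbf H.\tag{3.1}$$
*The limits omit the isolated values of $\tau$ at which $B(\tau y)=0$.*

*Proof* Choose $\tau_0<1$ with $B(\tau_0y)\ne0$, and let $\zeta$ be orthogonal to $By$ and $B(\tau_0y)$. For $\tau\in(\tau_0,1)$ and $x=\tau y+s\zeta$, Lemma 3.1(2) gives
$$\langle Bx,x-y\rangle\ge0,\qquad\langle Bx,x-\tau_0y\rangle\ge0.$$
A convex combination of these is $s\langle Bx,\zeta\rangle\ge0$. Letting $s\to0$ from both sides gives $B(\tau y)\perp\zeta$. By analyticity, $B(\tau y)\in\operatorname{span}\{By,B(\tau_0y)\}$ for every real $\tau$.

The unit vectors in (3.1) therefore have cluster points $a$ at $+\infty$ and $a'$ at $-\infty$, both orthogonal to $y$. Suppose that $\langle a,x\rangle>0$. Along a sequence $\tau\to+\infty$ we have $\langle B(\tau y),x-\tau y\rangle>0$, and hence $\langle Bx,x-\tau y\rangle\ge0$. It follows that $\langle Bx,y\rangle\le0$. In the same way, $\langle a',x\rangle>0$ implies $\langle Bx,y\rangle\ge0$.

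If $a'\ne-a$, then $f=\langle B\,\cdot,y\rangle$ vanishes near $a+a'$, and so everywhere, contrary to the hypothesis. Hence $a'=-a$ for every choice of cluster points, which proves that the limits exist. Also $f(x)\langle a,x\rangle\le0$ for all $x$, and $f=0$ on $a^\perp$. The function
$$q(x)=-\int_0^1Df(x-t\langle a,x\rangle a)\,a\,dt$$
has the required properties. □

The following lemma turns the sign information in pseudomonotonicity into an additive inequality.

**Lemma 3.3** *Suppose that $\langle Bx,w\rangle=-q(x)l(x)$ for all $x$ and that this function is not identically zero. Here $q\ge0$ is continuous and $l$ is a continuous linear functional with $l(w)=0$. Then*
$$q(x')\langle Bx,x'-x\rangle+q(x)\langle Bx',x-x'\rangle\le0\quad\text{whenever }l(x)l(x')\le0.\tag{3.2}$$
*Moreover, $q(z)>0$ if $l(z)=0$ and $Bz\ne0$.*

*Proof* The open sets $\{q>0\}$ and $\{B\ne0\}$ are dense. If (3.2) fails, then by continuity and symmetry it fails at a pair with $l(x)>0>l(x')$ and $q(x),q(x')>0$. Put
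$$d=l(x)-l(x'),\quad\theta=l(x)/d,\quad\beta=\langle Bx,x'-x\rangle,\quad\beta'=\langle Bx',x-x'\rangle.$$
The failure of (3.2) lets us choose $\tau\ne0$ with $-\beta'/q(x')<\tau d<\beta/q(x)$. The point $z=(1-\theta)x+\theta x'+\tau w$ satisfies $l(z)=0$ and
$$\langle Bx,z-x\rangle=\theta(\beta-\tau d\,q(x))>0,\qquad\langle Bx',z-x'\rangle=(1-\theta)(\beta'+\tau d\,q(x'))>0.$$

Translate $x,x',z$ by one small vector so that these two inner products stay positive, while $Bz\ne0$ and $\tau l(z)>0$. Lemma 3.1(2) gives $\langle Bz,z-x\rangle>0$ and $\langle Bz,z-x'\rangle>0$. Their convex combination is $\tau\langle Bz,w\rangle>0$. But $\tau\langle Bz,w\rangle=-q(z)\tau l(z)\le0$. This contradiction proves (3.2).

If $l(z)=q(z)=0$, then (3.2) gives $\langle Bz,x'-z\rangle\le0$ for a dense set of $x'$. Hence $Bz=0$. □

A *trajectory* is a Lipschitz curve $X:[0,\infty)\to\mathbf C$ such that, for almost every $t$,
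$$\langle X'+\mathbf AX,z-X\rangle\ge0,\quad\forall z\in\mathbf C.\tag{3.3}$$
This includes the ordinary solutions of $x'\in-Ax-N_C(x)$ in $\mathscr H$. Taking $z=X(t\pm h)$ with $h\to0$, and noting that $X=P_{\mathbf C}(X-\mathbf AX-X')$, we obtain
$$-\langle\mathbf AX,X'\rangle=\|X'\|^2\ge\operatorname{res}(X)^2\quad\text{a.e.}\tag{3.4}$$
If $\operatorname{res}(X(t_0))=0$, then Gronwall's inequality shows that $X$ is constant after $t_0$. By Lemma 3.1(3), $\|X(t)-p\|$ is nonincreasing for each $p\in\Omega$.

**Theorem 1** *Suppose that (A1), (A2) and (A4) hold, and that some nonconstant trajectory $X$ keeps a constant distance from some $p\in\Omega$. Then there is a continuous $Q:\mathbf H\to[0,\infty)$, positive on $\{\mathbf A\ne0\}$, such that $\mathbf A/Q$ is monotone on $\{\mathbf A\neq0\}$. In particular, $A$ is essentially monotone.*

*Proof* Put $Bx=\mathbf A(p+x)$ and $y_t=X(t)-p$.

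**Step 1: a family of lines.** By (3.3) and Lemma 3.1(3),
$$0=\langle X',y_t\rangle\le-\langle By_t,y_t\rangle\le0\quad\text{a.e.}$$
So $\langle By_t,y_t\rangle=0$ for all $t$. Since $X$ is nonconstant, $\operatorname{res}(X(0))>0$. By (3.4) and continuity, there is an interval $I=[0,t_0]$ such that $\langle By_s,X'(t)\rangle<0$ for all $s\in I$ and almost all $t\in I$. Integration gives
$$\langle By_s,y_t\rangle\ne0\quad\text{for distinct }s,t\in I.\tag{3.5}$$

Let $t\in I$ and $0<\tau<1$. Parts (2) and (3) of Lemma 3.1 give $\langle B(\tau y_t),y_t\rangle\le0$ and $\langle B(\tau y_t),y_t\rangle\ge0$, respectively. By analyticity this quantity vanishes for all real $\tau$. Lemma 3.2 now supplies $a_t$ and $q_t$ such that, with $l_t=\langle a_t,\cdot\rangle$,
$$\langle Bx,y_t\rangle=-q_t(x)l_t(x).\tag{3.6}$$
Set
$$c_{st}=l_s(y_t),\qquad G_{st}=c_{st}q_s+c_{ts}q_t.$$
Then $c_{tt}=0$, and $c_{st}\ne0$ for $s\ne t$ by (3.5) and (3.6). In particular, $l_s$ and $l_t$ are linearly independent.

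**Step 2: $G_{st}$ vanishes on $\ker l_s\cup\ker l_t$.** Let $s\neq t$ and $l_s(x)\ne0$, and let $\sigma$ be the sign of $-c_{st}l_s(x)$. Apply (3.2), with $(w,l,q)=(y_s,l_s,q_s)$, to $x$ and $x'=\tau y_t$, where $\sigma\tau>0$. By (3.6), $\tau q_s(x')=-\langle Bx',y_s\rangle/c_{st}$. Since $\langle Bx',x'\rangle=0$, we get
$$-\frac{\langle Bx',y_s\rangle}{c_{st}}\Big\langle Bx,y_t-\frac x\tau\Big\rangle+q_s(x)\langle Bx',x\rangle\le0.$$
Divide by $\|Bx'\|$ and let $\sigma\tau\to\infty$. By (3.1) and (3.6), the result is $\sigma\,l_t(x)G_{st}(x)/c_{st}\le0$. Therefore
$$l_s(x)\,l_t(x)\,G_{st}(x)\ge0,\quad\forall x\in\mathbf H.$$
The product $l_sl_t$ changes sign across each of the two hyperplanes, away from their intersection. The claim follows by continuity.

**Step 3: for distinct $s,t,u\in I$,**
$$\Delta:=c_{st}c_{tu}c_{us}+c_{ts}c_{su}c_{ut}=0.\tag{3.7}$$
Here $\Delta$ is the determinant of $(c_{ij})_{i,j\in\{s,t,u\}}$. Let $\mathbf N=\ker l_s\cap\ker l_t$.

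If $B$ vanishes on $\mathbf N$, then Lemma 3.1(4) and (3.1) show that $a_s,a_t,a_u$ are linearly dependent. Hence $\Delta=0$.

Otherwise, take $z\in\mathbf N$ with $Bz\ne0$. By Step 2, $G_{st}$, $G_{su}$ and $G_{tu}$ all vanish at $z$. Thus the $3\times3$ matrix $(q_i(z)c_{ij})$ is skew-symmetric, and therefore singular. Lemma 3.3 gives $q_s(z)>0$, and then skew-symmetry gives $q_t(z),q_u(z)\ne0$. Again $\Delta=0$.

**Step 4: $G_{st}\equiv0$.** Fix $s<t$ in $I$ and a point $x$ with $l_s(x)l_t(x)<0$.

We claim that $\{u\in I:l_u(x)>0\}$ is open in $I$. If $l_u(x)>0$, choose a small $\zeta$ such that both numbers $\langle B(x\pm\zeta),y_u\rangle$ are negative. This is possible by (3.6), because $\{q_u>0\}$ is open and dense. Both numbers remain negative when $u$ is replaced by a nearby $u'$. Hence $l_{u'}(x\pm\zeta)>0$, and so $l_{u'}(x)>0$. Likewise, $\{u\in I:l_u(x)<0\}$ is open.

By connectedness, $l_u(x)=0$ for some $u\in(s,t)$. Step 2 gives $G_{us}(x)=G_{ut}(x)=0$. Solving these equations for $q_s(x)$ and $q_t(x)$, and using (3.7), we find
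$$G_{st}(x)=-\frac{q_u(x)\,\Delta}{c_{su}c_{tu}}=0.$$
By (3.6), the function $l_sl_tG_{st}$ is analytic. It vanishes on the nonempty open set $\{l_sl_t<0\}$, hence everywhere. By continuity, $G_{st}\equiv0$.

**Step 5: monotonicity.** Put $q=q_s$ and $\kappa=-c_{st}/c_{ts}$, so that $q_t=\kappa q$. For $(\mu,\nu)\ne(0,0)$, let $w=\mu y_s+\nu y_t$ and $l=\mu l_s+\nu\kappa l_t$. Then
$$\langle Bx,w\rangle=-q(x)l(x),\qquad l(w)=\mu\nu(c_{st}+\kappa c_{ts})=0.$$
So Lemma 3.3 applies, with the same $q$, to every nonzero $l\in\operatorname{span}\{l_s,l_t\}$.

For a dense set of pairs $(x,x')$, the vectors $(l_s(x),l_t(x))$ and $(l_s(x'),l_t(x'))$ are linearly independent, and then some such $l$ satisfies $l(x)>0>l(x')$. By continuity, the inequality in (3.2) holds for all $x,x'\in\mathbf H$. As in Lemma 3.3, it shows that $q(x)=0$ implies $Bx=0$. Dividing it by $q(x)q(x')$ shows that $B/q$ is monotone on $\{q>0\}$. Take $Q=q(\cdot-p)$. □

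We turn to Algorithm 3.1 and assume (A5) from now on. Put $u_n=\|r_n-x_{n+1}\|/\lambda_n$.

**Lemma 3.4** *The sequences $\{x_n\}$, $\{r_n\}$ and $\{u_n\}$ are bounded, $\gamma_n=O(\lambda_n)$, and $\|r_{n+1}-x_{n+1}\|=o(\gamma_n)$. For $p\in\Omega$,*
$$\|x_{n+1}-p\|^2\le\|r_n-p\|^2+O(\lambda_n^2).\tag{3.8}$$
*Uniformly for $z$ in bounded subsets of $C$,*
$$\|r_{n+1}-z\|^2\le\|r_n-z\|^2+2\lambda_n\langle Ax_{n+1},z-x_{n+1}\rangle+o(\gamma_n).\tag{3.9}$$

*Proof* Write $v=x_{n+1}$. For $z\in C$, (2.1) and Lipschitz continuity give
$$\|v-z\|^2\le\|r_n-z\|^2-\|r_n-v\|^2+2\lambda_n\langle Av,z-v\rangle+2\lambda_nL\|r_n-v\|\|v-z\|.\tag{3.10}$$
Taking $z=p$ yields $(1-\lambda_n^2L^2)\|x_{n+1}-p\|^2\le\|r_n-p\|^2$. Also,
$$\|r_n-p\|\le\max\{\|x_n-p\|,\|p\|\}+\xi_n.$$
Since $\sum(\lambda_n^2+\xi_n)<\infty$, both sequences are bounded, and (3.8) follows.

Under either rule, $\delta_n\lambda_n\le\gamma_n\le(u_n+1)\lambda_n$. Hence
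$$\|r_{n+1}-x_{n+1}\|\le\varepsilon_n\gamma_n\|x_{n+1}\|+\xi_{n+1}=o(\gamma_n).$$
As $x_{n+1}\in C$, it follows that
$$u_{n+1}\le\|Ar_{n+1}\|+\frac{\|r_{n+1}-x_{n+1}\|}{\lambda_{n+1}}\le O(1)+o(1)(u_n+1).$$
Thus $\{u_n\}$ is bounded. Under either rule $\|r_n-x_{n+1}\|=O(\gamma_n)$, so the last term of (3.10) is $o(\gamma_n)$. This gives (3.9). □

Let $t_n=\sum_{k<n}\lambda_k$, and let $R$ be the piecewise affine curve with $R(t_n)=r_n$. It is bounded and Lipschitz by Lemma 3.4.

**Lemma 3.5** *Let $n_j\to\infty$. Then $X(t)=[R(t_{n_j}+t)]$ is a bounded trajectory, with $X(0)=[x_{n_j}]=[x_{n_j+1}]$. Given $T>0$, let $m_j$ be the largest index with $t_{m_j}\le t_{n_j}+T$. Under Rule II, every continuous affine $\psi:\mathscr H\to\mathbb R$ satisfies*
$$\lim_{\mathcal U}\sum_{k=n_j}^{m_j-1}\gamma_k\psi(x_{k+1})=\int_0^T\psi(\Pi X)\|X'\|\,dt.\tag{3.11}$$

*Proof* Bounded equi-Lipschitz scalar functions converge along $\mathcal U$ uniformly on compact intervals. Summing (3.9) therefore gives, for $z\in\mathbf C$ and $s<t$,
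$$\|X(t)-z\|^2-\|X(s)-z\|^2\le2\int_s^t\langle\mathbf AX,z-X\rangle.$$
Thus (3.3) holds wherever $X$ is differentiable, which is almost everywhere.

Define $U_j(t)=u_k$ when $t_k\le t_{n_j}+t<t_{k+1}$. Let $U$ and $W$ be the weak-star $\mathcal U$-limits of $U_j$ and $U_j^2$ in $L^\infty(0,\infty)$. Then $U^2\le W$. Since $\|r_{k+1}-r_k\|\le\lambda_k(u_k+o(1))$, we also have $\|X'\|\le U$.

For $n<k\le m$, (2.1) gives
$$-\langle Ar_n,x_{m+1}-x_{n+1}\rangle\le u_n\|x_{m+1}-x_{n+1}\|,$$
$$-\langle Ar_k,x_{k+1}-x_k\rangle\ge\lambda_ku_k^2-u_k\|r_k-x_k\|.$$
Sum the second inequality over a time interval of length $h$, replace $Ar_k$ by $Ar_n$, and apply the first. The replacement costs at most $Mh^2+o(1)$, with $M$ independent of $h$. In the limit,
$$\int_t^{t+h}W\le U(t)\|X(t+h)-X(t)\|+Mh^2\quad\text{for a.e. }t.$$
Divide by $h$ and let $h\to0$ along a sequence. We obtain $U^2\le W\le U\|X'\|$, and hence $U=\|X'\|$ almost everywhere. Since $\gamma_k=\lambda_k(u_k+\delta_k)$ and $\delta_k\to0$, (3.11) follows. □

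Let $\mathscr H_0$ be the closed span of the iterates and one solution, and put $\Omega_0=\Omega\cap\mathscr H_0$. For the trajectories of Lemma 3.5, $\Pi X$ takes its values in $C\cap\mathscr H_0$.

**Lemma 3.6** *Assume (A3). Let $X$ be as in Lemma 3.5 and put $v=\Pi X$. Suppose that $X$ keeps a constant distance from every point of $\Omega_0$ and that $v(0)\notin\Omega$. Then $A$ is essentially monotone, $X$ has infinite length, and $\Omega$ contains every weak cluster point, as $T\to\infty$, of*
$$\int_0^Tv\,\|X'\|\,dt\Big/\int_0^T\|X'\|\,dt.$$

*Proof* By Lemma 3.1(5), $\operatorname{res}(X(0))>0$. So $X$ is nonconstant, and Theorem 1 supplies $Q$.

We first show that $\langle\mathbf AX,v-X\rangle\le0$ at each time. Otherwise, Lemma 3.1(2) gives $\langle Az,z-v\rangle\ge0$ for all $z\in\mathscr H$ near $v$. Then $Av=0$, so $v\in\Omega$, which contradicts Lemma 3.1(3). Since $X-v\perp\mathscr H$, (3.3) now yields
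$$\tfrac12\tfrac d{dt}\|X-v\|^2=\langle X',X-v\rangle\le0.$$

Suppose that $X$ has finite length. By (3.4) it converges to a point of zero residual, so $v(t)\to p\in\Omega_0$ by Lemma 3.1(5). The quantity
$$\|X-p\|^2=\|X-v\|^2+\|v-p\|^2$$
is constant. Hence $\|v-p\|$ is nondecreasing and tends to zero. This gives $v(0)=p$, a contradiction.

Thus the length is infinite. In particular, $\mathbf AX(t)$ never vanishes. Put $\mathbf M=\mathbf A/Q$ and reparametrize by $d\tau=Q(X)\,dt$. The resulting curve $Y(\tau)$ satisfies (3.3) with $\mathbf M$ in place of $\mathbf A$. By monotonicity, $\|Y(\tau+h)-Y(\tau)\|$ is nonincreasing in $\tau$. The speed $\sigma=\|dY/d\tau\|$ therefore agrees almost everywhere with a bounded nonincreasing function.

For $z\in C$ with $Az\ne0$, we have
$$\tfrac12\tfrac d{d\tau}\|Y-z\|^2\le\langle\mathbf MY,z-Y\rangle\le\frac{\langle Az,z-\Pi Y\rangle}{Q(z)}.$$
Multiply by $\sigma$ and integrate. The left side stays bounded, by the second mean value theorem. Divide by the length, which tends to infinity. Every weak cluster point $\bar v$ then satisfies $\langle Az,z-\bar v\rangle\ge0$. This inequality is trivial when $Az=0$, so $\bar v\in\Omega$ by Lemma 2.1. □

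**Lemma 3.7** *Assume (A3). Suppose that Rule II is used or that $A$ is not essentially monotone. Let $\psi$ be continuous and affine, with $\psi\le0$ on $\Omega$. Then, for every $\eta>0$,*
$$\sup_{n<m}S_\eta(n,m)<\infty,\qquad S_\eta(n,m):=\sum_{k=n}^{m-1}\gamma_k(\psi(x_{k+1})-\eta).$$

*Proof* Choose a dense sequence $\{p_i\}$ in $\Omega_0$ and weights $\theta_i>0$ with $\sum\theta_i(1+\|p_i\|^2)<\infty$ and $\sum\theta_i=1$. Then $\bar p=\sum\theta_ip_i\in\Omega_0$, and $\sum\theta_i\|x-p_i\|^2-\|x-\bar p\|^2$ does not depend on $x$. Along a trajectory, the distance to each $p_i$ is nonincreasing. So a trajectory at constant distance from $\bar p$ keeps a constant distance from every point of $\Omega_0$.

Put $D_n=\|r_n-\bar p\|^2$. We claim that there is $K$ such that each $n\ge K$ admits $m>n$ with
$$t_m-t_n\le K,\qquad S_\eta(n,m)\le K\max\{D_n-D_m,0\}.\tag{3.12}$$
If not, choose $n_j\ge j$ for which this fails with $K=j$, and form $X$ as in Lemma 3.5.

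Testing $m=n_j+1$ gives $\psi(\Pi X(0))\ge\eta$, so $\Pi X(0)\notin\Omega$. Now fix $T$ and test $m=m_j$. The sums $S_\eta(n_j,m_j)$ are bounded in $j$, so $\lim_{\mathcal U}(D_{n_j}-D_{m_j})\le0$. Therefore $\|X-\bar p\|$ is constant, and Lemma 3.6 applies.

In particular, $A$ is essentially monotone, so Rule II is in use. Lemma 3.6 also gives
$$\int_0^T(\psi(\Pi X)-\eta)\|X'\|\,dt<0$$
for large $T$. By (3.11), $S_\eta(n_j,m_j)<0$ for infinitely many $j$. This contradicts the choice of $n_j$ and proves the claim.

By (3.9), $D_{k+1}-D_k\le\eta\gamma_k/K$ for large $k$. For large $n$, (3.12) thus implies
$$S_{2\eta}(n,m)\le K(D_n-D_m).$$
Any late interval of indices splits into consecutive blocks of this kind and one remainder of duration at most $K$. The block estimates telescope. The remainder contributes a bounded amount because $\gamma_k=O(\lambda_k)$. Hence $S_{2\eta}$ is bounded above, and $\eta$ was arbitrary. □

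We can now prove the convergence theorems, beginning with the method without anchor.

**Theorem 2** *Suppose that (A1), (A2), (A4) and (A5) hold, with $\varepsilon_n\equiv0$.*

(1) *If $A$ is not essentially monotone, then $\|x_n-P_C(x_n-Ax_n)\|\to0$. If (A3) also holds, then $\{x_n\}$ converges weakly to a solution.*

(2) *If (A3) holds and Rule II is used, then $\sum_{k\le n}\gamma_kx_{k+1}\big/\sum_{k\le n}\gamma_k$ converges weakly to a solution, whether or not $A$ is essentially monotone.*

*Proof* We have $\|r_n-x_n\|\le\xi_n$. By (3.8), $\|x_n-p\|$ therefore converges for every $p\in\Omega$.

(1) Every trajectory $X$ from Lemma 3.5 keeps a constant distance from $p$. By Theorem 1 it is constant, so $\operatorname{res}(X(0))=0$ by (3.4). Thus $\lim_{\mathcal U}\operatorname{res}(x_{n_j})=0$ for every sequence $n_j\to\infty$, which means that $\operatorname{res}(x_n)\to0$. Under (A3), Lemma 3.1(5) places every weak cluster point in $\Omega$, and Lemma 2.3 applies.

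(2) Since $\sum\gamma_k=\infty$, Lemma 3.7 shows that every weak cluster point $w$ of the averages satisfies $\psi(w)\le0$ for each continuous affine $\psi$ that is nonpositive on $\Omega$. By separation, $w\in\Omega$. Lemma 2.3 completes the proof. □

**Theorem 3** *Suppose that (A1)–(A5) hold and $\sum\varepsilon_n\delta_n\lambda_n=\infty$. Then Algorithm 3.1 with Rule II converges strongly to the minimum-norm solution $x^*=P_\Omega(0)$. If $A$ is not essentially monotone, the same is true with Rule I.*

*Proof* Put $\psi(x)=2\langle x^*,x^*-x\rangle$, which is nonpositive on $\Omega$, and $d_n=\|r_n-x^*\|^2$. For large $n$ we have $\alpha_{n+1}=\varepsilon_n\gamma_n=O(\lambda_n)$, and $\sum\alpha_n=\infty$.

The vector $r_{n+1}-x^*$ differs from $(1-\alpha_{n+1})(x_{n+1}-x^*)-\alpha_{n+1}x^*$ by at most $\xi_{n+1}$ in norm. Expanding the square and using (3.8), we obtain
$$d_{n+1}\le(1-\alpha_{n+1})d_n+\alpha_{n+1}\psi(x_{n+1})+e_n,\tag{3.13}$$
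where $e_n=O(\lambda_n^2+\xi_{n+1})$ is summable.

Fix $\eta>0$ and set $h_n=\sup_{m\ge n}S_\eta(n,m)$, with $S_\eta(n,n)=0$. By Lemma 3.7, $\{h_n\}$ is nonnegative and bounded. By its definition,
$$\gamma_n(\psi(x_{n+1})-\eta)\le h_n-h_{n+1}.$$
Let $b_n=d_n+\varepsilon_nh_n$. Since $\varepsilon_{n+1}\le\varepsilon_n$, (3.13) gives, for large $n$,
$$b_{n+1}\le(1-\alpha_{n+1})b_n+\alpha_{n+1}(\eta+\varepsilon_nh_n)+e_n.$$
Lemma 2.2 yields $\limsup d_n\le\eta$. Hence $r_n\to x^*$, and $x_n\to x^*$ by Lemma 3.4. □

## 4 Examples

In this section $C=\mathscr H=\mathbb R^2$, $x=(x_{(1)},x_{(2)})$, and $Jx=(-x_{(2)},x_{(1)})$.

**Example 4.1** Let $\chi:[0,\infty)\to[0,1]$ be nondecreasing, and define in polar coordinates
$$Ax=Jx+\big(0,\ r\chi(r)c^2s\big),\qquad x=r(c,s),\quad c=\cos\theta,\quad s=\sin\theta.$$
We consider two choices:

(a) $\chi(r)=r^2/(1+r^2)$, which gives $Ax=Jx+\big(0,\,x_{(1)}^2x_{(2)}/(1+\|x\|^2)\big)$;

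(b) $\chi\in C^\infty$, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$.

In both cases $A$ is Lipschitz continuous, $\Omega=\{0\}$, and $\langle Ax,x\rangle=r^2\chi c^2s^2$.

*The mapping is pseudomonotone.* For a unit vector $\zeta$, put $g(t)=\langle A(x+t\zeta),\zeta\rangle$. We must show that once $g$ is nonnegative it stays so. On a line through the origin we may take $x=0$, and $g(t)=t\chi(|t|)\zeta_{(1)}^2\zeta_{(2)}^2$ is nondecreasing.

On any other line, let $z$ be a point where $g$ vanishes. Then $\zeta$ is parallel to $JAz$. Also $\langle Az,z\rangle>0$, since otherwise $\zeta$ would be parallel to $z$. Direct differentiation gives
$$\langle DA(z)JAz,JAz\rangle=r^2c^2s^2\big[\chi(1+2\chi cs^3)+r\chi'(1+\chi c^3s)\big]>0.$$
So $g'>0$ at every zero of $g$, as required.

*The mapping is not essentially monotone.* Suppose that $M=A/Q$ is monotone off the origin, and let $e_1,e_2$ be the standard basis. Write $M(\tau e_1)=\mu(\tau)\tau e_2$ and $M(\sigma e_2)=-\nu(\sigma)\sigma e_1$. Monotonicity gives $\tau\sigma(\nu(\sigma)-\mu(\tau))\ge0$. Using all four choices of signs, we see that $\mu$ and $\nu$ equal one constant $\mu$. Comparing any $x\ne0$ with $\tau e_1$ and $\tau e_2$ as $\tau\to\pm\infty$ then gives $Mx=\mu Jx$. This contradicts $\langle Ax,x\rangle\not\equiv0$.

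In case (a), $A$ satisfies (A2), so Theorem 2(1) applies. In case (b), $A=J$ on the unit disc. The projection method, started at a small nonzero point with $\sum\lambda_n^2<\infty$, stays in that disc and has increasing norm. Hence Theorems 1 and 2(1) are false for $C^\infty$ mappings.

**Example 4.2** The mapping
$$Ax=\frac{Jx}{2+x_{(1)}/\sqrt{1+\|x\|^2}}$$
satisfies (A2), is essentially monotone, and has $\Omega=\{0\}$. Run Algorithm 3.1 with $\phi=0$, $\varepsilon_n\equiv0$ and $x_0\ne0$. Then $\|x_n\|$ increases to some $\rho>0$. With $\kappa=\rho/\sqrt{1+\rho^2}$, the polar angles satisfy
$$\lambda_n=(2+\kappa\cos\theta_n+o(1))(\theta_{n+1}-\theta_n).$$
By Riemann summation, the classical averages $\sum_{k\le n}\lambda_kx_{k+1}/\sum_{k\le n}\lambda_k$ converge to $(\rho\kappa/4,0)\notin\Omega$. So Rule II cannot be replaced by Rule I in Theorem 2(2).

## 5 Applications to optimal control problems

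Consider a linear control system on $[0,T]$ with terminal state $b+Su$, where $S:L^2([0,T];\mathbb R^m)\to\mathbb R^d$ is bounded and linear. Let $C$ consist of the controls with values in a nonempty compact convex set, and put
$$Au=S^*F(b+Su).$$
For $F=\nabla\Phi$, (VIP) is the optimality condition for the terminal cost $\Phi$. This covers both control examples of [4]. If two players steer separate states, the choice $F=(\nabla_1\Phi,-\nabla_2\Phi)$ gives the equilibrium condition of a zero-sum game, where rotation can occur.

**Corollary 5.1** *Let $F:\mathbb R^d\to\mathbb R^d$ be real-analytic, Lipschitz continuous and pseudomonotone. With the parameters of Theorem 3 and Rule II, Algorithm 3.1 converges in $L^2$ to the solution of least $L^2$ norm.*

*Proof* The mapping $A$ inherits (A2) from $F$. Since $S$ has finite rank, $A$ maps weakly convergent sequences to strongly convergent ones, which gives (A3). The variational inequality for $F$ on the compact convex set $b+S(C)$ has a solution, and any admissible control that reaches it belongs to $\Omega$. Apply Theorem 3. □

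Each iteration needs one integration of the state equation and one of the adjoint equation, compared with two of each in Algorithm 1.1.

## 6 Conclusions

For Lipschitz mappings that are pseudomonotone on a whole Hilbert space and analytic uniformly on bounded sets, one trajectory moving on a sphere around a solution forces monotonicity up to a scalar factor. Under (A3), the projection method with vanishing steps therefore converges weakly on every solvable problem of this class that is not a rescaled monotone one. Weighting by step length handles the remaining problems as well, and gives an ergodic theorem and strong convergence to the minimum-norm solution.

We obtain no convergence rate, and we do not claim that these methods are faster than extragradient methods. The dichotomy fails without analyticity. We do not know whether Theorem 2(2) and the Rule II part of Theorem 3 remain true without it.
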